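# A Short Convergence Proof for Projected Random-Direction Algorithms with Stationary Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note gives a short proof of the convergence theorem of Yin, Zhang, Yan, and Boukas for projected random-direction stochastic approximation. The noise is stationary and satisfies their conditional averaging condition, and the sample gradient is continuous with an integrable local envelope. The key step is to condition each block of errors at its end rather than at its beginning, which removes the martingale argument. The limit equation is obtained on any compact constraint set, with the Clarke normal cone. It yields the original equation on hyperrectangles, on smooth hypersurfaces, and on sets given by inequalities that satisfy a constraint qualification. Examples show that the original statement needs both the envelope reading of its integrability hypothesis and a constraint qualification.

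**Key Words.** Stochastic approximations, random directions, ergodic theorem, projected differential equations.

## 1. Introduction

This note concerns the algorithm that Yin, Zhang, Yan, and Boukas (Ref. 1) proposed for tuning threshold controls in manufacturing systems. Each step estimates a gradient from two cost observations along a random direction, as in Kushner and Clark (Ref. 2) and Spall (Ref. 3), and then projects onto a compact set. The main result of Ref. 1, consisting of its Theorems 3.1 and 3.2, says that the interpolated iterates are tight and that every weak limit solves a projected differential equation. Our aim is a simpler proof of this result.

Let us first recall the available arguments. In Ref. 1, the martingale method of Kushner (Ref. 4) and Kushner and Yin (Ref. 5) is used. The error is split into bias, direction noise, and observation noise. The noise terms are averaged against test functions of the past, with the help of the Skorohod representation. The limiting error is then a Lipschitz martingale, and hence zero. The law of large numbers for mixingales (Andrews, Ref. 6) suggests another route, which also rests on martingales.

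Pathwise proofs start from a different hypothesis, namely that the noise sums themselves are small. For decreasing stepsizes, see Nguyen and Yin (Ref. 7) for convex constraint sets and Borowski and Miasojedow (Ref. 8) for hyperrectangles. The hypothesis of Ref. 1 concerns only conditional means given past observations, and the time averages may have a random limit. Random mean fields arising from nonergodic noise are discussed by Borkar (Ref. 9).

Our proof rests on one observation. By the ergodic theorem, the average error over a block is close to the long-run mean error at the current iterate. By hypothesis, this long-run mean has conditional expectation zero at every time, including the end of the block. At that time, the block average is known, so it must be small. This treats all three errors at once, without martingales, test functions, or the Skorohod representation. We also give short proofs of tightness, for which Ref. 1 appeals to lemmas in Refs. 4–5, and of the direction of the reflection term, which Ref. 1 does not verify.

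The observation is in the spirit of Hopf's comparison of past and future time averages (Ref. 10). Freezing the iterate over a block, rounding it to a finite set, and bounding the reflection by the step are standard devices, all used in Ref. 1. Our treatment of the reflection term is a dual form of the usual upper semicontinuity argument (Refs. 5, 8).

Two hypotheses of Ref. 1 have to be made precise. We read its uniform integrability condition as applying to bounded random arguments, which gives an integrable envelope. For inequality constraints, we use a constraint qualification to pass from the Clarke cone to the cone of active gradients. Without either provision, the original statement is false. On the other hand, we need neither the second moments nor the relation $\epsilon/\delta^2\to0$ assumed there.

Section 2 describes the algorithm. Section 3 contains the assumptions and the complete proof. Section 4 gives counterexamples, one of which concerns the separate rate theorem of Ref. 1. Section 5 closes with brief remarks.

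## 2. Formulation

Let $\xi(\cdot)$ be a measurable noise process, $G(x,\xi)$ a measurable real function with $x\in\mathbb R^r$, and $J(x)=EG(x,\xi(0))$. Write $G_\theta$ for the gradient of $G$ in its first argument, and use a prime for transposition. Let $H\subset\mathbb R^r$ be compact, and let $\Pi_H$ be a Borel choice of a nearest point of $H$. Fix $T>0$ and a nonrandom $\theta_0\in H$. With random directions $\Delta_n$, the algorithm is

$$Y_n=\frac{\Delta_n}{2\delta T}\int_{nT}^{(n+1)T}\big[G(\theta_n+\delta\Delta_n,\xi(t))-G(\theta_n-\delta\Delta_n,\xi(t))\big]\,dt,\tag{1}$$

$$\theta_{n+1}=\Pi_H(\theta_n+\epsilon Y_n)=\theta_n+\epsilon Y_n+\epsilon z_n,\tag{2}$$

where the last equality defines $z_n$. Set

$$\theta^\epsilon(t)=\theta_n,\qquad z^\epsilon(t)=\epsilon\sum_{j<n}z_j,\qquad t\in[n\epsilon,(n+1)\epsilon),$$

and extend these functions by $\theta_0$ and $0$ for $t<0$.

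Call $c$ a *normal* at $x\in H$ if $x$ is a nearest point of $H$ to $x+\tau c$ for some $\tau>0$. By (2),

$$-z_n\text{ is a normal at }\theta_{n+1}.\tag{3}$$

Let $N(x)$ be the closed convex cone generated by $0$ and all limits of unit normals at points $x_l\to x$. This is the Clarke normal cone (Ref. 11); we use only its definition.

Reference 1 considers three kinds of constraint sets, each with an explicit cone $C(x)$:

(i) $H=\prod_i[a_i,b_i]$ with $a_i<b_i$. Here, $C(x)$ is the convex cone generated by the outer normals of the faces containing $x$.

(ii) $H=\{x:q_i(x)\le0,\ 1\le i\le p\}$ with $q_i\in C^1$. Here, $C(x)$ is the convex cone generated by the active gradients, that is, the $\nabla q_i(x)$ with $q_i(x)=0$. We include the Mangasarian–Fromovitz qualification: no nontrivial nonnegative combination of the active gradients vanishes.

(iii) $H$ is a smooth hypersurface with unit normal $\nu(x)$. Here, $C(x)=\mathbb R\nu(x)$.

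In (i) and (ii), $C(x)=\{0\}$ if no constraint is active.

## 3. Asymptotic Properties of the Algorithm

### 3.1. Assumptions and Tools

We work under the following conditions.

**(A1)** The $\Delta_n$ are i.i.d., uniform on $\{-1,1\}^r$, and independent of $\xi(\cdot)$.

**(A2)** The functions $J$ and $G(\cdot,\xi)$, for each $\xi$, are continuously differentiable. For every closed ball $B$,

$$E\max_{x\in B}|G_\theta(x,\xi(0))|<\infty.\tag{4}$$

**(A3)** $\delta=\delta_\epsilon\in(0,1]$, and $\delta\to0$ as $\epsilon\to0$.

**(A4)** The process $\xi(\cdot)$ is stationary. Let $E_m$ denote conditional expectation given $\mathscr F_m=\sigma(\Delta_j,Y_j:j<m)$, and put

$$g_j(x)=\frac1T\int_{jT}^{(j+1)T}G_\theta(x,\xi(t))\,dt.$$

For each fixed $x\in H$, $m$, and $\epsilon$,

$$\frac1k\sum_{j=m}^{m+k-1}E_m[g_j(x)-\nabla J(x)]\to0\quad\text{in probability, as }k\to\infty.$$

**Remark 3.1.** The independence of directions and noise, the limit $\delta\to0$, and the inclusion $\theta_0\in H$ are tacit in Ref. 1. Our $\mathscr F_m$ is the $\sigma$-algebra used there: given $\theta_j$ and $\Delta_j$, knowing $Y_j$ is equivalent to knowing its bias and noise parts.

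In place of (4), Ref. 1 requires $\{G_\theta(\theta,\xi(t))\}$ to be uniformly integrable "for each bounded $\theta$", and its proof applies this at random points near $\theta_n$. For bounded random $\theta$, this requirement implies (4). Indeed, take for $\theta$ the first point of a dense sequence in $B$ at which $|G_\theta(\cdot,\xi(0))|$ is within $1$ of its maximum. If only nonrandom $\theta$ are allowed, the result fails; see Example 4.2.

Besides the basic properties of weak convergence, we use three textbook facts.

(F1) *Ergodic theorem* (Ref. 12). The Cesàro means of an integrable stationary sequence of random vectors converge w.p.1 and in $L^1$. The limit may be random.

(F2) *Tightness criterion* (Ref. 13, Theorem 15.5, on bounded intervals). Let $X^\epsilon$ have paths in the Skorohod space $D$, with $X^\epsilon(0)$ uniformly bounded. Suppose that, for all $a,\eta>0$,

$$\lim_{h\to0}\limsup_{\epsilon\to0}P\Big(\sup_{|s|,|t|\le a,\ |t-s|\le h}|X^\epsilon(t)-X^\epsilon(s)|>\eta\Big)=0.$$

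Then, $X^\epsilon$ is tight as $\epsilon\to0$, and its weak limits have continuous paths.

(F3) *Fritz John rule* (Ref. 14). Suppose that $y$ minimizes $f$ subject to $q_1,\dots,q_p\le0$, all functions being $C^1$. Then, $\mu_0\nabla f(y)+\sum_{i\ge1}\mu_i\nabla q_i(y)=0$ for some $\mu_0,\dots,\mu_p\ge0$ with sum $1$ and with $\mu_iq_i(y)=0$ for $i\ge1$.

### 3.2. Convergence of the Recursive Algorithm

Fix a closed ball $B$ containing all points within distance $\sqrt r$ of $H$, and define

$$\Phi_n(x)=\Delta_n\Delta_n'g_n(x),\qquad L_n=\max_{x\in B}|\Phi_n(x)|.$$

By (4) and dominated convergence, the $\Phi_n$ are continuous on $B$ outside a null set, which we discard. They form a stationary sequence that does not depend on $\epsilon$, and $EL_0<\infty$. The mean value theorem, applied to the scalar integral in (1), gives

$$Y_n=\Phi_n(\tilde\theta_n)\quad\text{for some }\tilde\theta_n\text{ with }|\tilde\theta_n-\theta_n|\le\delta\sqrt r.\tag{5}$$

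Since $\theta_n\in H$, the distance from $\theta_n+\epsilon Y_n$ to $H$ is at most $\epsilon|Y_n|$. Hence,

$$|z_n|\le|Y_n|\le L_n,\qquad|\theta_{n+1}-\theta_n|\le2\epsilon L_n.\tag{6}$$

**Theorem 3.1.** If (A1)–(A4) hold, then $(\theta^\epsilon(\cdot),z^\epsilon(\cdot))$ is tight in $D^{2r}(-\infty,\infty)$ as $\epsilon\to0$.

**Proof.** Put $\Lambda^\epsilon(t)=\epsilon\sum_{0\le j<\lfloor t/\epsilon\rfloor}L_j$. By (F1), there is a finite random variable $\lambda$ such that, w.p.1, $\Lambda^\epsilon(t)\to\lambda t^+$ for all $t$. By monotonicity, the convergence is locally uniform. By (6),

$$|\theta^\epsilon(t)-\theta^\epsilon(s)|+|z^\epsilon(t)-z^\epsilon(s)|\le3|\Lambda^\epsilon(t)-\Lambda^\epsilon(s)|.\tag{7}$$

Thus, (F2) applies to the triple $(\theta^\epsilon,z^\epsilon,\Lambda^\epsilon)$. □

The next lemma is the main step. Define the block error

$$A_{m,k}=\frac1k\sum_{j=m}^{m+k-1}[Y_j-\nabla J(\theta_j)].$$

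**Lemma 3.1.** If (A1)–(A4) hold, then

$$\lim_{k\to\infty}\ \limsup_{\epsilon\to0}\ \sup_{m\ge0}E|A_{m,k}|=0.$$

**Proof.** Let $R_j=\Phi_j-\nabla J$. For $x\in H$, let $\bar R(x)$ be the Cesàro limit of $R_j(x)$ given by (F1). By stationarity,

$$a_k(x)=E\Big|\frac1k\sum_{j=m}^{m+k-1}R_j(x)-\bar R(x)\Big|$$

depends on neither $m$ nor $\epsilon$, and $a_k(x)\to0$. For $j\ge m$, the direction $\Delta_j$ is independent of $(\mathscr F_m,\xi(\cdot))$ and $E\Delta_j\Delta_j'=I$. Therefore, $E_mR_j(x)=E_m[g_j(x)-\nabla J(x)]$. Since $E_m$ is continuous on $L^1$, (A4) yields

$$E_m\bar R(x)=0\qquad\text{for all }x\in H,\ m,\ \epsilon.\tag{8}$$

Fix $\rho>0$ and a finite $\rho$-net $S\subset H$. Let $X$ be the first point of $S$ within distance $\rho$ of $\theta_{m+k}$. Both $A_{m,k}$ and $X$ are $\mathscr F_{m+k}$-measurable. As $X$ takes finitely many values, (8) at time $m+k$ gives

$$A_{m,k}=E_{m+k}\big[A_{m,k}-\bar R(X)\big].\tag{9}$$

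Consequently,

$$E|A_{m,k}|\le E|A_{m,k}-\bar R(X)|\le\frac1k\sum_{j=m}^{m+k-1}E\big|Y_j-\nabla J(\theta_j)-R_j(X)\big|+\sum_{x\in S}a_k(x).\tag{10}$$

Let $w_j(\cdot)$ be the sum of the moduli of continuity of $\Phi_j$ and $\nabla J$ on $B$. It is dominated by the integrable variable $2L_j+2\max_B|\nabla J|$. By (5) and (6), for $m\le j<m+k$, both $\theta_j$ and $\tilde\theta_j$ lie within distance

$$h_m=\rho+\delta\sqrt r+2\epsilon(L_m+\dots+L_{m+k-1})$$

of $X$. So, the $j$th expectation on the right of (10) is at most $Ew_j(h_m)$, which equals $Ew_{j-m}(h_0)$ by stationarity. For fixed $k$, we have $h_0\to\rho$ w.p.1 as $\epsilon\to0$. The reverse Fatou lemma now gives

$$\limsup_{\epsilon\to0}\ \sup_mE|A_{m,k}|\le Ew_0(2\rho)+\sum_{x\in S}a_k(x).$$

Let $k\to\infty$, and then let $\rho\to0$, using dominated convergence. □

**Theorem 3.2.** Assume (A1)–(A4), and let $(\theta(\cdot),z(\cdot))$ be a weak limit of $(\theta^\epsilon(\cdot),z^\epsilon(\cdot))$ along a sequence $\epsilon\to0$. Then, w.p.1, its paths are Lipschitz, $\theta(\cdot)$ stays in $H$, $\theta(0)=\theta_0$, $z(0)=0$, and

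$$\dot\theta(t)=\nabla J(\theta(t))+\dot z(t),\qquad\dot z(t)\in-N(\theta(t)),\qquad\text{for almost all }t>0.\tag{11}$$

In cases (i)–(iii) of Section 2, the same holds with $C$ in place of $N$.

**Proof.** Pass to a subsequence along which $(\theta^\epsilon,z^\epsilon,\Lambda^\epsilon)$ converges weakly to $(\theta,z,\Lambda)$. The limit has continuous paths, and $\Lambda(t)=\lambda t^+$ for a finite random slope, again denoted by $\lambda$.

*Step 1. The drift.* For $t\ge0$, define

$$M_t(\theta,z)=\theta(t)-\theta_0-\int_0^t\nabla J(\theta(s))\,ds-z(t).$$

With $n=\lfloor t/\epsilon\rfloor$, the recursion (2) gives

$$M_t(\theta^\epsilon,z^\epsilon)=\epsilon\sum_{j<n}[Y_j-\nabla J(\theta_j)]-(t-n\epsilon)\nabla J(\theta_n).$$

Split the sum into blocks of length $k$ and fewer than $k$ remaining terms. Then,

$$E|M_t(\theta^\epsilon,z^\epsilon)|\le t\sup_mE|A_{m,k}|+\epsilon k\big(EL_0+\max_H|\nabla J|\big).$$

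By Lemma 3.1, the left side tends to $0$ as $\epsilon\to0$. The functional $M_t$ is continuous at continuous paths. Hence, w.p.1, $M_t(\theta,z)=0$ for all rational $t\ge0$, and so for all $t\ge0$.

*Step 2. The reflection.* Consider the closure in $D$ of the set of all sample paths of all the triples $(\theta^\epsilon,z^\epsilon,\Lambda^\epsilon)$. By the portmanteau theorem, the limit lies in this closed set w.p.1. Almost every limit path, being continuous, is therefore a locally uniform limit of such sample paths. Fix one such limit path and an approximating sequence. The limit has the stated initial values, has $\theta(\cdot)$ in $H$, and is Lipschitz by (7). Step 1 now gives the equation in (11).

Let $z$ be differentiable at $t>0$, and put $x=\theta(t)$. Take $\eta>0$ and any vector $v$ such that $v'c\le0$ for all $c\in N(x)$. There is an open neighborhood $V$ of $x$ such that

$$v'c\le\eta|c|\quad\text{for every normal }c\text{ at a point of }V\cap H.$$

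Otherwise, some limit $c\in N(x)$ of unit normals would satisfy $v'c\ge\eta$. By (3) and (6), it follows that

$$-v'z_n\le\eta L_n\qquad\text{whenever }\theta_{n+1}\in V.\tag{12}$$

For small $s>0$, the compact set $\theta([t,t+s])$ lies in $V$, so the approximating paths eventually stay in $V$ on $[t,t+s]$. Sum (12), multiplied by the stepsize, over their steps in $(t,t+s]$, and pass to the limit. This gives

$$-v'[z(t+s)-z(t)]\le\eta\lambda s.$$

Divide by $s$, let $s\to0$, and then let $\eta\to0$. We obtain $v'(-\dot z(t))\le0$ for every such $v$. Since $N(x)$ is a closed convex cone, the separation theorem gives $-\dot z(t)\in N(x)$.

*Step 3. The explicit cones.* It remains to show that $N(x)\subset C(x)$. Each $C(x)$ is a closed convex cone, so it suffices to consider a limit $c$ of unit normals $c_l$ at points $x_l\to x$. For some $\tau_l>0$, the point $x_l$ minimizes $|x_l+\tau_lc_l-y|^2/(2\tau_l)$ over $y\in H$. The gradient of this function at $x_l$ is $-c_l$.

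In case (iii), this forces $c_l=\pm\nu(x_l)$, so $c=\pm\nu(x)$. In case (ii), which includes (i), apply (F3) at $x_l$ and take a convergent subsequence of the multipliers. In the limit,

$$\mu_0c=\sum_{i\ge1}\mu_i\nabla q_i(x),\qquad\mu_iq_i(x)=0\quad(i\ge1),$$

with nonnegative $\mu_0,\dots,\mu_p$ of sum $1$. The constraint qualification excludes $\mu_0=0$. Thus, $c\in C(x)$. □

**Corollary 3.1.** Assume (A1)–(A4), and let $m_\epsilon\ge0$ be any integers. Then, Theorems 3.1 and 3.2 hold on $[0,\infty)$ for

$$\big(\theta^\epsilon(\epsilon m_\epsilon+\cdot),\ z^\epsilon(\epsilon m_\epsilon+\cdot)-z^\epsilon(\epsilon m_\epsilon)\big),$$

except that $\theta(0)$ is now a random point of $H$.

**Proof.** The initial values lie in $H$, the process $\Lambda^\epsilon(\epsilon m_\epsilon+\cdot)-\Lambda^\epsilon(\epsilon m_\epsilon)$ has the law of $\Lambda^\epsilon$ on $[0,\infty)$, and Lemma 3.1 is uniform in $m$. So the same proofs apply, with $\theta(0)$ replacing $\theta_0$ in $M_t$. □

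**Remark 3.2.** One cannot bypass (9) by showing that $\bar R=0$. Let $\xi$ be a symmetric random sign, constant in time. Let $G(x,\xi)=\xi f(x)$, where $f$ is smooth and vanishes within distance $\sqrt r$ of $\theta_0$. Then, $Y_n\equiv0$ and (A4) holds with $J=0$. Yet $\bar R(x)=\xi\nabla f(x)$, which need not vanish on $H$.

## 4. Examples

These examples are not used in the proof. The first two account for our formulation of the hypotheses.

**Example 4.1. Degenerate Constraints.** Take $r=2$, $G(x,\xi)=x_1$, and the two constraints $x_1^2\pm x_2\le0$. Their gradients never vanish, and $H=\{0\}$ is compact and connected, so the conditions printed in Ref. 1 hold. Here, $\theta\equiv0$ and $\dot z=(-1,0)'$, whereas $C(0)$ is the $x_2$-axis. The conclusion with $C$ therefore fails without a constraint qualification. Relation (11) remains true, since $N(0)=\mathbb R^2$.

**Example 4.2. Uniform Integrability at Nonrandom Points Only.** Take $r=T=1$, $H=[0,2]$, $\theta_0=0$, and $\delta=\epsilon^{1/3}$. Let $U$ be uniform on $[0,1]$. Let $\kappa(\cdot)$ be an independent stationary birth-death chain on $\{1,2,\dots\}$, with rate $16^{-k}$ from $k$ to $k+1$ and rate $2\cdot16^{-k}$ from $k+1$ to $k$. It is ergodic, and $P(\kappa(t)=k)=2^{-k}$. Put $\xi(t)=(U,\kappa(t))$, $\phi_0=0$, and, for $k\ge1$,

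$$\phi_k(y)=\min\{1,(2^k|y|-1)^+\},\qquad G(x,(u,k))=2^k\int_0^{x-u}[\phi_k(y)-\phi_{k-1}(y)]\,dy.$$

Then, $|G|\le4+2|x-u|$. The derivative $G_\theta$ is continuous in $x$, lies in $[0,2^k]$, and vanishes for $|x-u|\le2^{-k}$. Telescoping gives $J(x)=x-1/2$ and

$$E[G_\theta(x,\xi(t))\mid U]=1\ \text{ w.p.1},\qquad E\big[G_\theta(x,\xi(t))I_{\{\kappa(t)>k\}}\big]=E[1-\phi_k(x-U)]\le2^{2-k}.$$

Thus, $\{G_\theta(x,\xi(t))\}$ is uniformly integrable, even jointly over all nonrandom $x$ and $t$. The ergodic theorem, applied conditionally on $U$, gives (A4). All the other conditions of Ref. 1 hold as well.

Now take $\epsilon=16^{-k}$. Counting expected jumps from $k$ to $k+1$, we see that $\kappa$ exceeds $k$ during $[0,2/\epsilon]$ with probability at most

$$2^{-k}+(2/\epsilon)2^{-k}16^{-k}=3\cdot2^{-k}.$$

Outside this event, $0\le\epsilon Y_n\le8^{-k}$ for $n<2/\epsilon$. For large $k$, we also have $8^{-k}+\delta\le2^{-k}$, so $Y_n=0$ whenever $|\theta_n-U|\le8^{-k}$. The iterates therefore cannot pass $U$. Hence, $\theta^\epsilon\le1$ on $[0,2]$ with probability tending to $1$, whereas the projected equation requires $\theta(t)=t$ there.

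**Example 4.3. The Rate Statement.** Theorem 3.3 of Ref. 1 is a separate assertion, which assumes convergence to an interior point $\theta^*$. It claims a diffusion limit for $(\theta_n-\theta^*)/\epsilon^{1/3}$, driven by the Brownian limit of $\sqrt\epsilon\sum_{j<t/\epsilon}g_j(\theta^*)$. We do not reprove it, because it fails for the estimator (1).

Take $r=T=1$, $H=[-2,2]$, $\theta_0=\theta^*=0$, and $G(x,\xi)=-x^2/2+x\xi$. Let $\xi(\cdot)$ be the stationary Markov chain on $\{-1,1\}$ with unit switching rates. For every $\delta$,

$$\theta_{n+1}=(1-\epsilon)\theta_n+\epsilon g_n(0),\qquad|\theta_n|\le1.$$

The $g_n(0)$ are centered with summable covariances, so $\sup_nE\theta_n^2=O(\epsilon)$. Conditions (B1)–(B4) of Ref. 1 hold, with a standard Brownian motion as the limit. However, $\theta_n/\epsilon^{1/3}\to0$ in $L^2$, uniformly in $n$, which rules out the asserted nondegenerate diffusion. The faster rate agrees with the known effect of common random numbers (Kleinman, Spall, and Naiman, Ref. 15).

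## 5. Concluding Remarks

Stationarity turns the conditional averaging condition into the exact identity (8), valid at all times. Using it at the end of a block gives (9), which takes the place of the martingale characterization. The form of the gradient estimate enters only through (5) and $E\Delta_n\Delta_n'=I$.

The argument depends on the noise being one stationary process, unaffected by the iterates. It makes no claim about the nonstationary or state-dependent noise that the martingale method of Ref. 5 can also handle.
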